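# Interactive Familywise Error Rate Control without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The i-FWER test of Duan, Ramdas and Wasserman lets an analyst steer a multiple testing procedure after looking at masked data. Its familywise error rate (FWER) guarantee needs independent null $p$-values. We replace independence by a computable bound on the conditional odds of each hidden bit, and keep the same error estimator and the same constant, which remains sharp. We then construct masks with such bounds for every natural exponential family. These cover Gaussian statistics with any known covariance, linear models with unknown variance, and Gaussian graphical models. For correlated Gaussian statistics, the new test asymptotically matches a Bonferroni oracle that is told which region contains the signals. In an equicorrelated example it has full power where whitening and Gaussian data splitting fail.

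## 1 Introduction

Test statistics computed from one experiment are rarely independent. A standard example is a vector $Z\sim N(\mu,\Sigma)$ in $\mathbb R^n$, where $\Sigma$ is a known positive definite correlation matrix and we test
$$H_i:\mu_i\le 0\quad\text{versus}\quad \mu_i>0,\qquad i\in[n]. \tag{1}$$
Each $p$-value $P_i=1-\Phi(Z_i)$ is valid, but it carries information about the others.

Write $\mathcal H_0$ for the true nulls, $\mathcal R$ for the rejections, and $V=|\mathcal R\cap\mathcal H_0|$. We require $\mathrm{FWER}=\mathbb P(V\ge1)\le\alpha$ for a fixed $\alpha\in(0,1)$. *Power* is the expected fraction of non-nulls that are rejected, with $0/0=0$.

Duan, Ramdas and Wasserman (2020), henceforth DRW, showed that FWER control is compatible with human exploration of the data. For a fixed $p_*\le\alpha$, their *tent mask* splits each $p$-value into
$$g(P_i)=\min\Big\{P_i,\ \frac{p_*}{1-p_*}(1-P_i)\Big\},\qquad h_i=2\cdot\mathbf 1\{P_i<p_*\}-1 .$$
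The analyst sees every $g(P_i)$, discards hypotheses one at a time, and learns $h_i$ for those discarded. Theorem 1 of DRW gives FWER control for every analyst, provided the null $p$-values are uniform (or mirror-conservative), independent of one another, and independent of the non-nulls.

Independence matters here. If all correlations in (1) equal a fixed $\rho>0$, discarding in decreasing order of $g(P_i)$ has asymptotic FWER at least $1/2$ under $\mu=0$, whatever $\alpha$ is (Appendix A).

We remove the assumption by changing what is hidden and how it is checked. The test has three steps.

1. **Masking.** A computer plants a few artificial signals, or *decoys*, in the data. The analyst sees the result but not where the decoys are. In (1), a decoy at $i$ adds a multiple of the $i$th column of $\Sigma$, so it moves the other coordinates just as a large null value would.
2. **Selection.** The analyst discards hypotheses in any order, using any model or intuition, and learns whether each discarded hypothesis was a decoy.
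3. **Error control.** Once few decoys remain, the computer rejects the remaining non-decoys whose original statistics are large enough.

Section 2 states the error guarantee for a general mask; it contains DRW's theorem as a special case. Section 3 constructs the decoy mask. Section 4 studies power and compares the test with other ways of handling dependence.

## 2 An interactive test for dependent data

A *mask* has three parts:

- a *view* $G$, which includes any side information and any independent randomness used by the analyst;
- hidden bits $h\in\{-1,1\}^n$;
- known functions $O_i=O_i(G,h_{-i})\in[0,\infty]$, where $h_{-i}$ omits the $i$th bit.

We call the mask *valid* if, for every $i\in\mathcal H_0$, almost surely on $\{O_i<\infty\}$,
$$\mathbb P(h_i=1\mid G,h_{-i})\le O_i\,\mathbb P(h_i=-1\mid G,h_{-i}). \tag{2}$$
The odds bounds $O_i$ may be arbitrarily large and may depend on bits that are still hidden. Thus (2) asks for knowledge about the dependence but does not limit its strength.

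After seeing $G$, the analyst chooses $p_*\in(0,\alpha]$. Starting from $\mathcal R_0=[n]$, the analyst obtains $\mathcal R_{t+1}$ by deleting one element of $\mathcal R_t$, chosen using
$$\mathcal F_t=\sigma\big(G,\{(i,h_i)\}_{i\notin\mathcal R_t}\big).$$
The computer tracks two subsets of $\mathcal R_t$. The set $\mathcal R_t^+$ consists of its *certified* members, and $\mathcal R_t^-$ is used to estimate the error. They are defined by one of two rules, fixed in advance.

| Rule | $i$ is certified if | $\mathcal R_t^-$ |
|---|---|---|
| Full count | $h_i=1$ and $O_i\le p_*/(1-p_*)$ | $\mathcal R_t\setminus\mathcal R_t^+$ |
| Decoy count | $h_i=1$ and $O_i\le p_*$ | $\{i\in\mathcal R_t:h_i=-1\}$ |

The decoy count has a slightly stricter threshold, but it charges nothing for an uncertified hypothesis with a positive bit. Both rules use DRW's estimator,
$$\widehat{\mathrm{FWER}}_t=1-(1-p_*)^{|\mathcal R_t^-|+1}. \tag{3}$$

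> **Algorithm 1: the certified i-FWER test.** Show $G$ to the analyst, who picks $p_*$. For $t=0,1,\dots,n$:
>
> 1. If $\widehat{\mathrm{FWER}}_t\le\alpha$, reject $\mathcal R_t^+$ and stop.
> 2. Otherwise the analyst removes one hypothesis from $\mathcal R_t$ and is told its bit.

Equivalently, the test stops at the first time $\tau$ with $|\mathcal R_\tau^-|<v$, where $v=\lfloor\log(1-\alpha)/\log(1-p_*)\rfloor\ge1$.

**Theorem 1.** *For every valid mask, every analyst and either counting rule,*
$$\mathbb P(V\ge1\mid G)\le1-(1-p_*)^v\le\alpha\quad\text{almost surely}. \tag{4}$$
*For each rule and each $p_*$ and $v$, the first bound is the smallest one that holds for all $n$, masks and analysts.*

The proof is in Appendix B. Without independence we cannot compare $V$ with a negative binomial variable, as DRW do. Instead we flip bits until each erroneous configuration becomes error-free, and count how many configurations can lead to the same endpoint.

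**Remark 1.** Under DRW's assumptions, let $G$ consist of the side information and all $g(P_i)$. For a null $i$ we have $\mathbb P(h_i=1\mid G,h_{-i})\le p_*$, so the tent mask is valid with $O_i\equiv p_*/(1-p_*)$. The full count then gives the i-FWER test, with an additional check at $t=0$. Hence Theorem 1 implies their Theorem 1 with no loss in the constant.

**Related work.** Masking and unmasking are due to Lei and Fithian (2018) and Lei, Ramdas and Fithian (2021). DRW combined them with the stopping rule of Janson and Su (2016). Later work enlarged the class of masks (Chao and Fithian, 2021) and obtained simultaneous bounds by closed testing (Li, Maathuis and Goeman, 2024). All of these use independent null bits.

Condition (2) follows the leave-one-out analysis of Barber, Candès and Samworth (2020). Zhang (2026) shows that mirror thresholds fail under dependence and uses conditional odds to correct their level. Those results concern the false discovery rate (FDR). We add the sharp FWER constant under interaction, and a mask for which useful odds bounds can be computed despite unknown non-null effects.

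Adding noise to a sufficient statistic and then conditioning is the idea of Tian and Taylor (2018). Gaussian noise yields data splitting or fission (Rasines and Young, 2023; Leiner et al., 2025), and also the whitening form of knockoffs (Li and Fithian, 2021). Our noise is sparse, like the artificial events of blind analysis in physics (Klein and Roodman, 2005). Chakraborty, Lee and Katsevich (2026) find that adding synthetic nulls beats splitting in an FDR problem with independent statistics; Theorem 4 is a counterpart for FWER under dependence. Conditional calibration (Fithian and Lei, 2022) treats models like ours, but it evaluates a procedure on unobserved datasets, which cannot be done with a human analyst.

**The test in practice.** The computer evaluates each $O_i$ once and then maintains a counter. It must not display the $O_i$, the certified set or the value of (3) before stopping. The analyst may change models at any step, and validity does not depend on those models being correct.

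## 3 A new masking function

The tent mask does not suit (1). Its conditional log odds contain a positive multiple of $(\Sigma^{-1}\mu)_i$. If $(\Sigma^{-1})_{ij}\ne0$ for some $j\ne i$, this is unbounded in the unknown $\mu_j$, so no finite $O_i$ works for all $\mu$. We need a bit whose odds involve only the parameter being tested.

### 3.1 The "decoy" function

Let $T$ have density $f(t)\exp\{\theta^\top t-\psi(\theta)\}$, with $f$ known, with respect to Lebesgue measure on $\mathbb R^d$ or counting measure on $\mathbb Z^d$. We test
$$H_i:u_i^\top\theta\le0,\qquad i\in[n],$$
for fixed vectors $u_i$, which lie in $\mathbb Z^d$ in the discrete case. They need not be linearly independent. Side information is treated as fixed.

Draw a set $D\subseteq[n]$, independently of $T$, by including each index independently with probability $q\in(0,1)$. Put $h_i=-1$ exactly when $i\in D$, and
$$G=T+\sum_{j\in D}u_j,\qquad O_i=\frac{1-q}{q}\cdot\frac{f(T^{(i)})}{f(T^{(i)}-u_i)},\qquad T^{(i)}=G-\sum_{j\in D\setminus\{i\}}u_j. \tag{5}$$
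Set $O_i=\infty$ if the denominator vanishes. The test uses $O_i$ only when $h_i=1$, and then $T^{(i)}=T$.

**Theorem 2.** *The mask (5) is valid for every $\theta$. Consequently Algorithm 1 controls FWER at level $\alpha$ in every such family, in finite samples.*

*Proof.* By translation invariance of the base measure, $(G,D)$ has density
$$q^{|D|}(1-q)^{n-|D|}f(t)e^{\theta^\top t-\psi(\theta)},\qquad t=G-\sum_{j\in D}u_j.$$
Fix $G$ and $h_{-i}$ with $O_i<\infty$. The value at $h_i=1$ equals $O_ie^{u_i^\top\theta}$ times the value at $h_i=-1$. Under $H_i$ the exponential factor is at most one. ∎

### 3.2 Three examples

**Gaussian means.** In (1), take $T=\Sigma^{-1}Z$, $\theta=\mu$, $f(t)\propto e^{-t^\top\Sigma t/2}$ and $u_i=ae_i$ with $a>0$. The view is equivalent to
$$Y=Z+a\Sigma\mathbf 1_D .$$
For $i\notin D$ we get $O_i=\frac{1-q}{q}e^{-aZ_i+a^2/2}$. The decoy count therefore certifies $i$ exactly when
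$$i\notin D\quad\text{and}\quad Z_i\ge\frac a2+\frac1a\log\frac{1-q}{qp_*}. \tag{6}$$
This is a threshold on the original statistic, and it does not depend on $\Sigma$.

**Linear models.** Let $y\sim N(X\beta,\sigma^2I_N)$, where $X$ has full column rank $k<N$ and $\sigma$ is unknown. Take $T=(X^\top y,\|y\|^2)$. Then $f\propto\mathrm{RSS}^{(N-k)/2-1}$, where RSS is the residual sum of squares, regarded as a function of $T$. For $H_i:\beta_i\le0$ and $u_i=a_ie_i$ with fixed $a_i>0$,
$$O_i=\frac{1-q}{q}\left(1+\frac{2a_i\hat\beta_i-a_i^2[(X^\top X)^{-1}]_{ii}}{\mathrm{RSS}}\right)^{1-(N-k)/2}$$
when $i\notin D$ and the bracket is positive. Here $\hat\beta$ is the least squares estimate. Including $-u_i$ as a further hypothesis gives two-sided tests that also control sign errors.

**Gaussian graphical models.** Take $N>k$ independent mean-zero Gaussian vectors in $\mathbb R^k$ with unknown covariance. Let $T$ be the upper triangle of their scatter matrix, so that $f\propto\det^{(N-k-1)/2}$ on positive definite matrices. The natural parameter of an off-diagonal entry has the sign of the corresponding partial correlation. Hence (5) gives interactive edge selection.

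## 4 Automated algorithms and their power

We now work in model (1) with the decoy count. The assumptions below concern power only, since FWER control always holds.

### 4.1 Non-nulls in an unknown region

Let $\mathcal C$ be a family of regions $C\subseteq[n]$, each of size $m$, such as the discs in an image. Suppose the non-null set $S$, of size $s$, lies in an unknown $C^*\in\mathcal C$. An oracle that knows $C^*$ can reject each $i\in C^*$ with $P_i\le\alpha/m$, however large $n$ is.

Put $\ell=\log(m|\mathcal C|)$ and choose
$$a=\sqrt{2\log m},\qquad q=1/m,\qquad p_*=1-(1-\alpha)^{1/\lceil\ell\rceil}.$$
Given $L\ge1$ and $\delta\in(0,1)$, let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues at most $L$. The analyst proceeds as follows.

- (a) Compute $\hat Y=\Pi(Y-aq\Sigma\mathbf 1)$ and $F=\{i:\hat Y_i\ge(1-\delta/4)a\}$.
- (b) Find $\hat C\in\mathcal C$ maximizing $|C\cap F|$.
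- (c) Discard the hypotheses outside $\hat C$ first.

**Theorem 3.** *Fix $\alpha$ and $\delta$, and let $m\to\infty$, with everything else allowed to vary. Suppose*
$$s\ge m^\delta,\qquad\log\ell=o(\sqrt{\log m}),\qquad L\ell^2\log m=o(s),\qquad\|(I-\Pi)\mu\|^2=o(s).$$
*Then the power of this test is at least that of the oracle minus $o(1)$.*

The proof is in Appendix C. To interpret the conditions, suppose $s\ge m^\delta$ and $|\mathcal C|$ is polynomial in $m$. Suppose also that null means are zero and non-null means are $O(\sqrt{\log m})$. Each of the following then suffices.

- The operator norm satisfies $\|\Sigma\|=o(s/\log^3m)$. Take $L=\|\Sigma\|$.
- All correlations equal $\rho\in(0,1)$, and $s\log m=o(n)$. Take $L=1$.
- The non-nulls satisfy $s^{-2}\sum_{i,j\in S}|\Sigma_{ij}|=o(\log^{-5}m)$. Take $L=s/\log^4m$ and use $\|(I-\Pi)\mu\|^2\le\mu^\top\Sigma\mu/L$.

The last case leaves every correlation involving a null unrestricted.

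**Remark 2.** The operator norm condition is optimal up to logarithmic factors. There are problems with $\|\Sigma\|\le s$ in which the oracle has power tending to one, while every level-$\alpha$ procedure has average power at most $\alpha+o(1)$. See Appendix C.

### 4.2 Many small clusters

Two existing approaches allow interaction under known correlation. The first transforms $Z$ into independent statistics, as whitening does, and applies DRW's test. The second is *Gaussian splitting*. For a prespecified $\gamma\in[0,1]$, it adds and subtracts noise to obtain independent vectors
$$U\sim N(\sqrt\gamma\,\mu,\Sigma),\qquad X\sim N(\sqrt{1-\gamma}\,\mu,\Sigma).$$
The analyst studies $U$ and picks a procedure $\varphi_U$, which must control FWER on $X$ for every mean vector. We call $\varphi_U$ *monotone* if increasing coordinates of $X$ never removes a rejection. Weighted Bonferroni, Holm, fallback and step-down max-$Z$ procedures are monotone.

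Fix an integer $w\ge2$, and let all correlations equal a fixed $\rho\in(0,1)$. Divide the hypotheses into $k^w$ clusters of size $w$. Each cluster is non-null independently with probability $k^{1-w}$, so about $k$ clusters are non-null. Their coordinates have mean $\sqrt{2r\log k}$ for a fixed $r>0$, and all other means are zero. Power is averaged over this draw, and $k\to\infty$.

**Theorem 4.**

1. *If $r>1$, the certified test with a suitable decoy mask and analyst has power tending to one.*
2. *Suppose a possibly randomized transformation turns $Z$ into side information and $p$-values that satisfy DRW's assumptions for every $\mu$, conditionally on the side information. For every $r$ and every analyst, the resulting i-FWER test has power tending to zero.*
3. *If $r<(1-\rho)\big(1+\frac{w-1}{4w}\big)$, Gaussian splitting has power at most $\alpha+o(1)$, for every sequence $\gamma=\gamma_k$ and every choice of monotone $\varphi_U$. If $\varphi_U$ is weighted Bonferroni, the same conclusion holds whenever $r<2-\rho-1/w$.*

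For example, take $w=10$ and $\rho=0.1$. The certified test beats splitting with any monotone procedure for $1<r<1.1$, and splitting with learned Bonferroni weights for $1<r<1.8$. Part 2 is a version of the whiteout phenomenon of Li and Fithian (2021). The proofs are in Appendix D.

## 5 Discussion

Interactive FWER control needs only an odds bound for each hidden bit given the others. The estimator (3) then remains valid and sharp, and decoys supply the bounds throughout exponential families.

The decoy mask needs a joint model; for Gaussian means, the correlation matrix must be known. It is randomized, and its parameters must be fixed before the data are seen. Our power results are asymptotic and limited to Gaussian means, and the Bonferroni oracle need not be the best oracle under strong correlation. We have not studied numerical performance.

## Appendix A. The tent mask under equicorrelation

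This is the FWER analogue of Theorem 1 of Zhang (2026). With independent standard Gaussians $\xi,\zeta_1,\dots,\zeta_n$, write
$$Z_i=\mu_i+\sqrt\rho\,\xi+\sqrt{1-\rho}\,\zeta_i. \tag{7}$$
Take $\mu=0$, fix $p_*$, and condition on a value $\xi>0$. Both $\max_i\zeta_i$ and $\max_i(-\zeta_i)$ equal $\sqrt{2\log n}+o_P(1)$. Thus $\max_iZ_i$ and $\max_i(-Z_i)$ diverge, and their difference tends to $2\sqrt\rho\,\xi$. By Mills' ratio, $\min_iP_i/\min_i(1-P_i)\to0$ in probability.

With probability tending to one, the smallest masked value therefore has a positive bit. An analyst who keeps that hypothesis until last rejects it. Since $\mathbb P(\xi>0)=1/2$, we get $\liminf\mathrm{FWER}\ge1/2$.

## Appendix B. Proof of Theorem 1

Fix $G$, and hence $p_*$ and $v$. Let $\pi$ be the conditional law of $h$. For $b\in\{-1,1\}^n$ with $b_i=1$, let $b^i$ be $b$ with that coordinate changed to $-1$. Let $c$ be the certification threshold, either $p_*/(1-p_*)$ or $p_*$. For almost every $G$, condition (2) gives
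$$\pi(b)\le c\,\pi(b^i)\quad\text{whenever a null } i\text{ is certified at }b. \tag{8}$$

### B.1 Changing bits that are still masked

The analyst's strategy is a decision tree. Extend it arbitrarily to histories on which no decision is requested, and ignore the stopping rule. This defines sets $\mathcal R_0(b)\supset\dots\supset\mathcal R_n(b)$ for every $b$.

**Lemma 1.** *If $b$ and $b'$ agree outside $\mathcal R_t(b)$, then $\mathcal R_j(b')=\mathcal R_j(b)$ for all $j\le t$.*

*Proof.* Use induction on $j$. If the two runs agree through step $j<t$, they have revealed the same bits, so the next deletion is the same. ∎

### B.2 A counting lemma

The next lemma is a switching argument of the kind used in combinatorial enumeration.

**Lemma 2.** *Let $E\subseteq\{-1,1\}^n$. Suppose each $b\in E$ is assigned a parent $b^i$ with $\pi(b)\le c\,\pi(b^i)$. Follow parents until a vector outside $E$ is reached. Call that vector the root of $b$, and call the number of steps the depth of $b$. If each root has at most $N_k$ vectors at depth $k$, with $N_0=1$, then*
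$$\pi(E)\le1-\Big(\sum_{k\ge0}N_kc^k\Big)^{-1}.$$

*Proof.* Each step removes a positive bit, so the process terminates. A vector at depth $k$ has mass at most $c^k$ times that of its root. Summing over all vectors gives $1\le(1-\pi(E))\sum_kN_kc^k$. ∎

### B.3 The two counting rules

**Case 1: full count.** We look at the last $v$ nulls, as in Goeman's closed testing argument reported by DRW. Let $\sigma(b)$ be the first $t$ with $|\mathcal R_t(b)\cap\mathcal H_0|\le v$, and put $A(b)=\mathcal R_{\sigma(b)}(b)\cap\mathcal H_0$. Let $E$ be the set of $b$ for which $A(b)$ contains a certified index.

A false rejection implies $b\in E$. Indeed, if $\tau\ge\sigma$, the rejected null lies in $A(b)$. If $\tau<\sigma$, then $A(b)$ has exactly $v$ elements and lies in $\mathcal R_\tau$, which has at most $v-1$ uncertified elements.

Define the parent of $b\in E$ by flipping the smallest certified index in $A(b)$. By (8), Lemma 2 applies. By Lemma 1, the flip changes neither $\sigma$ nor $A$. A vector at depth $k$ with root $b_0$ therefore differs from $b_0$ on a $k$-element subset of $A(b_0)$. We may take $N_k=\binom vk$, and
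$$\sum_kN_kc^k=\Big(1+\frac{p_*}{1-p_*}\Big)^v=(1-p_*)^{-v}.$$
This proves (4).

**Case 2: decoy count.** Let $E$ be the event of a false rejection. Define the parent $b'$ of $b\in E$ by flipping the smallest falsely rejected index. This index lies in $\mathcal R_{\tau(b)}(b)$, so by Lemma 1 the two runs agree through time $\tau(b)$. The flip only adds a negative bit. Hence $\tau(b')\ge\tau(b)$ and
$$\mathcal R_{\tau(b')}(b')\subseteq\mathcal R_{\tau(b)}(b).$$

Let $b$ have root $b_0$ and depth $k$, and let $J$ be the set of $k$ flipped indices. Iterating the inclusion gives $J\subseteq\mathcal R_{\tau(b)}(b)$. By Lemma 1, this last set equals $\mathcal R_{\tau(b)}(b_0)$. It contains at most $v-1$ negative bits of $b$, and so at most $v+k-1$ negative bits of $b_0$.

Let $t_k$ be the first $t$ at which $\mathcal R_t(b_0)$ contains at most $v+k-1$ negative bits of $b_0$. Then $t_k\le\tau(b)$, so $J$ is a subset of the negative coordinates of $b_0$ in $\mathcal R_{t_k}(b_0)$. That set depends only on $b_0$ and $k$, and has at most $v+k-1$ elements. We may therefore take $N_k=\binom{v+k-1}{k}$, and
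$$\sum_kN_kc^k=\sum_k\binom{v+k-1}{k}p_*^k=(1-p_*)^{-v}.$$
Lemma 2 again gives (4).

### B.4 Sharpness

Let all hypotheses be null, let $G$ be constant, and discard in the order $n,n-1,\dots$, with $n\ge v$.

For the full count, take independent bits with $\mathbb P(h_i=1)=p_*$ and $O_i=p_*/(1-p_*)$. An error occurs exactly when one of $h_1,\dots,h_v$ is positive. This has probability $1-(1-p_*)^v$.

For the decoy count, identify $b$ with its set $J$ of positive coordinates. For $0\le k\le n-v+1$, give each $k$-element subset of $[v+k-1]$ mass proportional to $p_*^k$. Give all other sets mass zero. Let $O_i$ be the exact conditional odds, or $\infty$ if their denominator is zero.

Take a nonempty $J$ in the support, with $|J|=k$, and put $i=\max J$. Then $J\setminus\{i\}$ is also in the support, so $O_i=p_*$. The set $[v+k-1]$ contains only $v-1$ negative bits, so $i$ is rejected. Thus
$$\mathrm{FWER}=1-\Big(\sum_{k=0}^{n-v+1}\binom{v+k-1}{k}p_*^k\Big)^{-1}\longrightarrow1-(1-p_*)^v$$
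as $n\to\infty$. ∎

## Appendix C. Proof of Theorem 3

We use two published inequalities.

- *Gaussian concentration.* A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$.
- *Vector Bernstein inequality* (a consequence of Pinelis, 1994, Theorem 3.4). For independent centered Euclidean vectors with $\|X_j\|\le B$ and $\sum_j\mathbb E\|X_j\|^2\le\sigma^2$,
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2Bx/3}\Big).$$

Put $M=\Pi\Sigma$ and $u=(1-\delta/4)a$. Since $0\preceq M\preceq\Sigma$ and $\|M\|\le L$, we have $M_{ii}\le1$ and $(M^2)_{ii}\le L$. Decompose
$$\hat Y=\mu-\mu^\perp+\varepsilon+W,$$
where $\mu^\perp=(I-\Pi)\mu$, $\varepsilon=\Pi(Z-\mu)\sim N(0,M)$ and $W=aM(\mathbf 1_D-q\mathbf 1)$.

**Step 1: few coordinates are disturbed.** By assumption, only $o(s)$ indices have $|\mu_i^\perp|>1$.

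For $C\in\mathcal C$, the vector $W_C$ is the sum over $j$ of the independent centered vectors $a(\mathbf 1\{j\in D\}-q)(Me_j)_C$. Each has norm at most $a\sqrt L$. Their expected squared norms sum to at most $a^2q\sum_{i\in C}(M^2)_{ii}\le a^2L$. For $\ell\ge1$, the Bernstein inequality gives $\mathbb P(\|W_C\|\ge2a\ell\sqrt L)\le2e^{-\ell}$. So with probability at least $1-2/m$,
$$\max_{C\in\mathcal C}\#\{i\in C:|W_i|>1\}\le4a^2\ell^2L=o(s).$$

Next put $Q_C=\big(\sum_{i\in C}(\varepsilon_i-u+3)_+^2\big)^{1/2}$. This is a $\sqrt L$-Lipschitz function of a standard Gaussian vector. For $u\ge3$,
$$\mathbb EQ_C^2\le me^{-(u-3)^2/2}\le m^{\delta/2+o(1)}=o(s).$$
By Gaussian concentration, with probability at least $1-1/m$,
$$\max_C\#\{i\in C:\varepsilon_i\ge u-2\}\le\max_CQ_C^2\le2me^{-(u-3)^2/2}+4L\ell=o(s).$$

**Step 2: the selected region contains most strong signals.** A null in $F$ must satisfy $|\mu_i^\perp|>1$, $|W_i|>1$ or $\varepsilon_i\ge u-2$. Hence
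$$N:=\max_C|(C\cap F)\setminus S|=o_P(s).$$
The choice of $\hat C$ gives
$$|S\cap F|\le|C^*\cap F|\le|\hat C\cap F|\le|\hat C\cap F\cap S|+N,$$
so $|(S\cap F)\setminus\hat C|\le N$.

Let $S_1=\{i:\mu_i\ge(1-\delta/8)a\}\subseteq C^*$. An index in $S_1\setminus F$ must satisfy $|\mu_i^\perp|>1$, $|W_i|>1$ or $\varepsilon_i<2-\delta a/8$. The last event has probability $o(1)$, uniformly in $i$. Thus $|S_1\setminus F|=o_P(s)$, and therefore $|S_1\setminus\hat C|=o_P(s)$.

**Step 3: stopping and certification.** Here $v=\lceil\ell\rceil$. Since $\mathbb Ee^{|D\cap C|}\le e^{e-1}$, Markov's inequality and a union bound give
$$\mathbb P\big(\max_C|D\cap C|\ge v\big)\le|\mathcal C|e^{e-1-v}\le e^2/m.$$
Outside this event, the test stops with $\mathcal R_\tau\supseteq\hat C$.

We have $p_*\ge\alpha/v$. By (6), every $i\notin D$ with $Z_i\ge z:=a+a^{-1}\log(v/\alpha)$ is certified. Also $\mathbb E|D\cap S|=s/m$. By Step 2 and bounded convergence,
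$$\text{power}\ge\frac1s\sum_{i\in S_1}\mathbb P(Z_i\ge z)-o(1)=\frac1s\sum_{i\in S}\mathbb P(Z_i\ge z)-o(1).$$
The equality holds because $z-\mu_i\ge\delta a/8$ outside $S_1$.

Both $z$ and the oracle threshold $\Phi^{-1}(1-\alpha/m)$ equal $a+o(1)$. Since the Gaussian density is bounded, the last average differs from the oracle's power by $o(1)$. ∎

**Proof of Remark 2.** Let $m=s^2$ and $n=m^{18}$. Partition $[n]$ into regions of size $m$, and each region into blocks of size $s$. Let the correlation be $1/2$ within blocks and zero between them, so $\|\Sigma\|\le s$. Give one uniformly chosen block mean $2a$, and all other coordinates mean zero. The oracle's power tends to one.

Each such $\mu$ has $\mu^\top\Sigma^{-1}\mu\le8a^2=16\log m$. The block likelihood ratios are independent under $\mu=0$. Hence the $\chi^2$ divergence of the mixture from $N(0,\Sigma)$ is at most $m^{16}s/n\to0$. A level-$\alpha$ procedure therefore makes any rejection with probability at most $\alpha+o(1)$ under the mixture. ∎

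## Appendix D. Proof of Theorem 4

Write $\mu_0=\sqrt{2r\log k}$ and use representation (7). The number of non-null clusters is $k(1+o_P(1))$.

### D.1 The certified test

Take $a=\sqrt{2\log k}+1$, $q=e^{-a^2/2}=o(1/k)$ and $p_*=\alpha$, so that $v=1$. If $\bar Y$ is the average coordinate of $Y$, then
$$Y_i-\bar Y=\mu_i+\sqrt{1-\rho}\,\zeta_i+(1-\rho)a\mathbf 1\{i\in D\}-\Delta.$$
Here $\Delta$ is the average over $i$ of the preceding three terms, so $\Delta=o_P(1)$. The analyst keeps the clusters on which every $Y_i-\bar Y\ge a+1$, and discards the others first.

On $\{|\Delta|\le1\}$, a null cluster is kept only if each of its indices has $i\in D$ or $\zeta_i\ge a$. The probability that some null cluster has this property is at most $k^w(2q)^w\to0$. The probability that some non-null is a decoy is at most $wkq\to0$. So with probability tending to one, the kept clusters contain no decoy, and the test stops before any of their members is discarded.

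By (6), $Z_i\ge a+a^{-1}\log(1/\alpha)$ suffices to certify a non-decoy. Since $\mu_0-a\to\infty$, a non-null cluster is kept and wholly certified with probability tending to one. This proves part 1. ∎

### D.2 Transformations to independence

Fix $\mu$ and put $\mu'=\mu-\mu_0\mathbf 1$. Every hypothesis is null under $\mu'$, and
$$\mathrm{KL}\big(N(\mu,\Sigma)\,\|\,N(\mu',\Sigma)\big)=\tfrac12\mu_0^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\frac{\mu_0^2}{2\rho}.$$
DRW (Appendix B) prove that, under their assumptions, $V$ is stochastically dominated by the number of successes before the $v$th failure in Bernoulli$(p_*)$ trials. Put $c=\alpha^{-1/2}$. Using $p_*\le\alpha$ and $vp_*\le-\log(1-\alpha)$, we obtain
$$\mathbb E_{\mu'}c^{|\mathcal R|}\le\Big(\frac{1-p_*}{1-cp_*}\Big)^v\le(1+cp_*)^v\le(1-\alpha)^{-c}.$$
Apply the inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ with $g=|\mathcal R|\log c$. It gives $\mathbb E_\mu|\mathcal R|=O(\log k)=o(k)$, uniformly over the possible $\mu$. This proves part 2. ∎

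### D.3 Gaussian splitting

**Lemma 3.** *Suppose that, given some data, hypotheses are true or false independently. Let $\mathcal R$ be a function of those data that contains a true null with probability at most $\alpha$. Fix $\epsilon\in(0,1)$, and let $B$ be the set of hypotheses whose posterior odds of being false are at most $k^{1-\epsilon}$. Then*
$$\mathbb P\big(|\mathcal R\cap B|\ge k^{1-\epsilon/2}\big)\le\alpha+o(1).$$

*Proof.* On this event, the posterior probability of no false rejection is at most $\exp\{-k^{1-\epsilon/2}/(1+k^{1-\epsilon})\}=o(1)$. ∎

Any randomness used by the analyst is included in the data below. By passing to subsequences, we may assume that $\gamma$ converges. Define
$$x_1=\frac{(1-\gamma)r}{1-\rho},\qquad x_2=\frac{(\gamma w+1-\gamma)r}{1-\rho}=\frac{wr}{1-\rho}-(w-1)x_1 .$$
We bound the power in two cases, and then show that they suffice.

**Case 1: $\lim x_2<w$.** Choose $\epsilon\in(0,1)$ with $\lim x_2<w-2\epsilon$. Fix a position $j\in[w]$ within the clusters. Add $\lambda$ to every coordinate of $X$ at the other positions. Let $\mathcal R^{(j)}$ be the increasing limit, as $\lambda\to\infty$, of the rejections at position $j$.

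By monotonicity, $\mathcal R^{(j)}$ contains the actual rejections at position $j$, and depends on $X$ only through that position. It contains a true null with probability at most $\alpha$, because $\varphi_U$ is valid at every shifted mean.

Take as data $U$, the coordinates of $X$ at position $j$, and the common factors of $U$ and $X$ in (7). Given these data, the clusters are null or non-null independently. For a non-null cluster, the log likelihood ratio has law $N(x_2\log k,\,2x_2\log k)$. The prior odds are at most $2k^{1-w}$, so the posterior odds are at most $k^{1-\epsilon}$ with probability tending to one.

Thus all but $o_P(k)$ non-nulls at position $j$ lie in the set $B$ of Lemma 3. By that lemma, the expected fraction of them rejected is at most $\alpha+o(1)$. Averaging over $j$ bounds the power.

**Case 2: $\lim x_1<1/4$.** Choose $\epsilon>0$ with $\lim x_1<1/4-\epsilon$. Condition on $U$ and on $\mu$, assuming the number $s$ of non-nulls lies in $[wk/2,2wk]$. Let $P$ be the law of $X$ together with its common factor. Let $Q$ be the law obtained by resetting each nonzero mean of $X$ to zero, independently with probability $\kappa=k^{-3/4}$.

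The usual second moment calculation for sparse mixtures (see Donoho and Jin, 2004) gives
$$\chi^2(Q\|P)=\big(1+\kappa^2(k^{2x_1}-1)\big)^s-1\le\exp(2wk^{-2\epsilon})-1\to0.$$
Under $Q$, the fixed procedure $\varphi_U$ still controls FWER. Apply Lemma 3 under $Q$ to the $s$ original non-nulls. The event in that lemma depends only on $X$ and its common factor, so the same bound holds under $P$.

The posterior odds that define $B$ are at most $k^{3/4}\Lambda_i$, where $\Lambda_i$ is the likelihood ratio of coordinate $i$. Under $P$ we have $\log\Lambda_i\sim N(x_1\log k,\,2x_1\log k)$. Hence all but $o_P(k)$ non-nulls lie in $B$, and the power is at most $\alpha+o(1)$. These bounds are uniform in the conditioned values.

**Monotone procedures.** Suppose $r<(1-\rho)\big(1+\frac{w-1}{4w}\big)$. If Case 2 does not apply, then
$$\lim x_2\le\frac{wr}{1-\rho}-\frac{w-1}4<w,$$
so Case 1 does.

**Weighted Bonferroni.** Suppose $r<2-\rho-1/w$. If $\lim(1-\gamma)r\ge1$, then $\lim x_2\le(wr-w+1)/(1-\rho)<w$, and Case 1 applies.

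Otherwise choose $c$ with $\lim(1-\gamma)r<c<1$. The individual levels sum to at most $\alpha$, so at most $k^c=o(k)$ of them exceed $k^{-c}$. For a non-null, $1-\Phi(X_i)\le k^{-c}$ has probability tending to zero. The power therefore tends to zero. This proves part 3. ∎
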